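# The Exact Memory-Confidence Trade-Off for Multi-Pass Streaming Bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** In streaming bandits, an algorithm makes $B$ passes over $K$ arms and can store only $M$ of them. Agarwal, Khanna and Patil showed that the optimal expected regret over $T$ trials grows as $T^{\alpha_B}$, where $\alpha_B=2^B/(2^{B+1}-1)$, whether $M$ is constant or nearly linear in $K$. We ask how likely this regret is, and find that the answer depends strongly on the memory.

Suppose $M^c\ll K\ll M^{c+1}$ and $K=T^{o(1)}$. For every fixed $L>B$, we show that the best probability with which $B$ passes can achieve the $L$-pass regret $T^{\alpha_L+o(1)}$ converges to
$$\binom{B-1}{c}\Big/\binom{L-1}{c},$$
which is read as $0$ when $c\ge B$. Thus the $T^{\alpha_B}$ lower bound can be strengthened to hold with probability $1-o(1)$ when $M\ll K^{1/B}$, and cannot when $M\gg K^{1/B}$. Our lower bound encodes the instances on which an algorithm succeeds as subsets of its passes. The matching algorithm uses a random sample of arms in place of some passes.

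## 1 Introduction

In the stochastic multi-armed bandit problem, a learner plays one of $K$ arms in each of $T$ trials and observes a random reward. Its regret is the total amount by which the means of the played arms fall short of the best mean. In the streaming version, the arms arrive one after another. At most $M$ can be stored, only stored arms can be played, and the stream can be read $B$ times.

Let $\alpha_B=2^B/(2^{B+1}-1)$. Agarwal, Khanna and Patil [AKP22] proved that memory $o(K/B^2)$ forces expected regret $\Omega(4^{-B}T^{\alpha_B})$. They also gave a constant-memory algorithm whose regret is $O(T^{\alpha_B}\sqrt{KB\log T})$ with probability $1-1/\mathrm{poly}(T)$. They concluded that additional memory is of almost no use until it is nearly linear in $K$.

Their upper bound describes almost every run, while their lower bound describes an average, and its proof loses a constant factor in probability with each pass. Can the lower bound be improved so that it also describes almost every run? Or can a learner who accepts a $1\%$ risk turn sublinear memory into a better exponent?

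Our main result is a lower bound on the probability of large regret, together with an algorithm that matches it, including the constant. For $L\ge B$, define
$$P(B,L,c)=\binom{B-1}{c}\Big/\binom{L-1}{c}\quad\text{if }c<B,\qquad P(B,L,c)=0\quad\text{if }c\ge B.$$

*Fix $L>B$, and let $K^{1/(c+1)}\ll M\ll K^{1/c}$ and $K=T^{o(1)}$. The largest probability with which a $B$-pass algorithm can guarantee regret $T^{\alpha_L+o(1)}$ is $P(B,L,c)+o(1)$. Relaxing the target to any exponent below $\alpha_{L-1}$ does not increase it.*

For example, four passes have optimal expected regret $T^{16/31+o(1)}$. The optimal probabilities of doing better are as follows.

| Memory | $T^{32/63}$ | $T^{64/127}$ | $T^{128/255}$ |
|---|---|---|---|
| $M\ll K^{1/4}$ | $0$ | $0$ | $0$ |
| $K^{1/4}\ll M\ll K^{1/3}$ | $1/4$ | $1/10$ | $1/20$ |
| $K^{1/3}\ll M\ll K^{1/2}$ | $1/2$ | $3/10$ | $1/5$ |
| $K^{1/2}\ll M\ll K$ | $3/4$ | $3/5$ | $1/2$ |

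Taking $L=B+1$ answers both questions.

*Regret $T^{\alpha_B-o(1)}$ can be forced with probability $\min\{1,c/B\}-o(1)$, and no more. It is almost certain below memory $K^{1/B}$. Its probability then falls by $1/B$ at each of the thresholds $K^{1/B},K^{1/(B-1)},\dots,K^{1/2}$.*

The bounds also apply when $B$ grows. For polylogarithmic $K$, reaching regret $\widetilde O(\sqrt{KT})$ with probability $p$ takes $(p^{1/c}+o(1))\log\log T$ passes. They also quantify the value of advice. With memory $M\gg\sqrt K$, one bit about the instance lets $B$ passes attain the regret of $2B-1$. With memory $M\ll K^{1/B}$, no constant number of bits improves the exponent.

Both proofs come from the same picture. Regret $T^{\alpha_L}$ requires estimating the best mean at $L$ successive levels of precision, and the algorithm of [AKP22] spends one pass on each. A stored random sample of the remaining candidates can replace a pass, unless the number of candidates has dropped by a factor of about $M$ since it was drawn. There is room for only $c$ such drops. The first pass is needed to draw a sample, and the other $B-1$ must be placed on these $c$ unknown levels among the remaining $L-1$. Our algorithm places them at random. The lower bound shows that nothing is gained by choosing them adaptively, or by changing precision in the middle of a pass.

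**Related Work.** Regret minimization with few stored arms was studied with many passes in [LPSY18, CK20] and with one pass in [MPK21, Wan23]. After [AKP22], Li et al. [LZWL23] studied the dependence on $K$ and $B$. He, Ye and Zhang [HYZ24] gave bounds for all $2\le M<K$ that match up to logarithmic factors in $K$ and $B$. These are the closest results to ours. Their lower bounds concern expected regret, and their exponent of $T$ does not depend on $M$. Huang et al. [HLZH26] study the different constraint of few batches and few bits. To our knowledge, no earlier work determines the multi-pass success probability or identifies the thresholds $K^{1/c}$.

Several of our ingredients are known. The precision levels come from batched bandits [PRCS16, GHRZ19] by way of [AKP22]. Hiding good arms at a hierarchy of scales is the idea behind the lower bounds of [AKP22, AW24]. An increasing sequence that stops at a random point is a standard hard input for online selection. Shrinking a candidate set by a factor of about $M$ per pass goes back to multi-pass selection [MP80]. Finally, placing a few checks among many periods is the theme of inspection games [Dre62, vS16].

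**Organization.** Section 2 fixes the model. Section 3 proves the lower bound. Section 4 gives the algorithm and combines the two bounds. Section 5 lists what remains open.

## 2 Problem Setting

Each arm $i\in[K]$ gives independent rewards in $[0,1]$ from a fixed distribution with unknown mean $\mu_i$. Let $\mu^*=\max_i\mu_i$, and call $\Delta_i=\mu^*-\mu_i$ the *gap* of arm $i$. If arm $a_t$ is played in trial $t$, the regret is the random variable $R_T=\sum_{t=1}^T\Delta_{a_t}$.

The algorithm knows $T,K,B,M$ and may be randomized. Before each trial it may discard arms and advance along the stream, storing arms as it *reaches* them. It then plays a stored arm. It stores at most $M$ arms at any time and makes at most $B$ passes. We study the optimal success probability
$$S(R)=\sup_{\text{algorithms}}\ \inf_{\text{instances}}\ \Pr[R_T\le R].$$

**Remark 2.1.** Our lower bound uses the same order in every pass. It lets the algorithm remember its entire history, so it also covers algorithms that can delete arms from the stream. Our upper bound allows the order to change adversarially. It keeps $O(1)$ words per stored arm and $O(1)$ further words, and never uses the identity of a discarded arm. The results therefore hold in every variant of the model between these two.

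**Notation.** We write $f\ll g$ for $f/g\to0$. Logarithms written $\log$ are binary. We will use
$$\alpha_L=\frac1{2-2^{-L}}=\frac12+\frac1{2^{L+2}-2}.$$

## 3 A Lower Bound on the Probability of Large Regret

**Theorem 1.** *Let $L>B\ge1$, $1\le c\le B$ and $A\ge2$ be integers. Suppose that $K\ge A^{2c+1}(M+1)^c$ and $T\ge9L^2$. There is a distribution over instances with Bernoulli rewards on which every $B$-pass algorithm with memory $M$ satisfies*
$$\Pr\left[R_T\le\frac{T^{\alpha_{L-1}}}{6A^2L^3}\right]\le P(B,L,c)+\frac{2c+2}{A}.$$

For fixed $c$, the parameter $A$ can tend to infinity as soon as $K\gg M^c$, so no logarithmic factor is lost in the memory threshold. Taking $c=B$ and $L=B+1$ gives regret $\Omega(T^{\alpha_B}/(A^2B^3))$ with probability $1-O(B/A)$.

### 3.1 Proof of Theorem 1

We divide time into $L$ windows, one for each level of precision. The instance has $c+1$ nested stages, each assigned to a window. A stage is too faint to detect before its window, and too costly to ignore during it.

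Every stage after the first sits in a random block, so the arms already in memory are unlikely to reveal it. Within its block, the means climb a staircase that ends at a random stair. The algorithm learns which stair is the top only by moving beyond it. The next stage is hidden inside that stair, so it must wait for another pass.

Set
$$R=\frac{T^{\alpha_{L-1}}}{6A^2L^3},\qquad H=2A^2L^2,\qquad G=A(M+1).$$
Starting from $u_0=1$, define for $j\in[L]$
$$\delta_j=\frac1{H\sqrt{u_{j-1}}},\qquad u_j=u_{j-1}+\lfloor R/\delta_j\rfloor+1.$$
The sequence $\delta_j$ is decreasing. *Window $j$* consists of trials $u_{j-1},\dots,u_j-1$, together with the stream operations that precede each of them.

All windows fit in the horizon. Indeed, $RH=T^{\alpha_{L-1}}/(3L)\ge1$, so
$$u_j\le1+2jRH\sqrt{u_{j-1}}\le T^{\alpha_{L-1}}\sqrt{u_{j-1}}.$$
By induction $u_j\le T^{\alpha_{L-1}(2-2^{1-j})}$, and hence $u_L\le T$.

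> **Distribution $\mathcal D$.**
>
> - Draw independently and uniformly a $c$-element set $J=\{j_1<\dots<j_c\}\subseteq\{2,\dots,L\}$, indices $x_1,\dots,x_c\in[G]$, and indices $y_0,\dots,y_c\in[A]$. Put $j_0=1$.
> - Let the block $Q_0$ consist of the first $A(AG)^c\le K$ arms of the stream.
> - For $s=0,\dots,c$, split $Q_s$ into $A$ equal consecutive intervals, called *stairs*. Let $I_s$ be stair number $y_s$. If $s<c$, split $I_s$ into $G$ equal consecutive intervals, and let $Q_{s+1}$ be interval number $x_{s+1}$.
> - *Stage $s$* gives arm $i$ the bonus $h_s(i)=z\delta_{j_s}$ if $i$ lies on stair $z\le y_s$ of $Q_s$, and $h_s(i)=0$ otherwise.
> - Arm $i$ is Bernoulli with mean $\mu_i=\frac12+\sum_{s=0}^c h_s(i)$.

The total bonus is at most $LA\delta_1\le1/4$, so all means lie in $[1/2,3/4]$. The sets $Q_s$ and $I_s$ depend on $(x,y)$ and not on $J$. The set $I_c$ consists of the unique best arm.

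We compare this instance with an environment in which the stages appear one at a time.

**Definition 1.** In the *delayed environment*, the bonus $h_s$ is absent before window $j_s$ and present from the start of that window onward. In either environment, stage $s$ is *hit* if some arm of $I_s$ is played during window $j_s$.

The first lemma contains the statistical part of the argument.

**Lemma 3.1.** $\ \Pr_{\mathcal D}[R_T\le R]\le\Pr_{\mathrm{delayed}}[\text{every stage is hit}]+1/A$.

The second contains the combinatorial part.

**Lemma 3.2.** $\ \Pr_{\mathrm{delayed}}[\text{every stage is hit}]\le P(B,L,c)+(2c+1)/A$.

Together they prove Theorem 1. ∎

### 3.2 Proof of Lemma 3.1

Fix $(J,x,y)$. We first show that $R_T\le R$ implies that every stage is hit.

Take an arm $i\notin I_s$, and let $s'\le s$ be the first stage with $i\notin I_{s'}$. Before stage $s'$, arm $i$ receives the same bonuses as the best arm. In stage $s'$ it receives at least $\delta_{j_{s'}}$ less, and afterwards it receives nothing. Hence $\Delta_i\ge\delta_{j_{s'}}\ge\delta_{j_s}$. Window $j_s$ has more than $R/\delta_{j_s}$ trials, so failing to hit stage $s$ costs more than $R$.

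We now compare the two environments. They agree from window $L$ onward. In a window $j<L$, the absent stages are those with $j_s\ge j+1$, so the two means of any arm differ by at most $LA\delta_{j+1}$. This window has fewer than $u_j$ trials. If $d_t$ is the largest difference in means in trial $t$, then
$$\sum_t d_t^2\le\sum_{j=1}^{L-1}u_j(LA\delta_{j+1})^2\le\frac{A^2L^3}{H^2}=\frac1{4A^2L}.$$
By Fact A.1, the probabilities of hitting every stage in the two environments differ by at most $1/A$. Averaging over $(J,x,y)$ proves the lemma. ∎

### 3.3 Proof of Lemma 3.2

We work in the delayed environment throughout. Let $\omega$ consist of the algorithm's coins and independent uniform variables $\xi_1,\dots,\xi_T\in[0,1]$. The reward in trial $t$ is $1$ exactly when $\xi_t$ is at most the current mean of the played arm.

The run is then a deterministic function of $(\omega,J,x,y)$. Two runs with the same $\omega$ coincide until they play an arm whose current mean differs between them.

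Call a stage $s\ge1$ *exposed* if, at the start of window $j_s$, the block $Q_s$ contains a stored arm or the next arm of the stream. Stage $0$ is never called exposed. An unexposed stage has the following property, which holds for stage $0$ because window $1$ starts the run.

> $(*)$ No arm of $Q_s$ is stored at the start of window $j_s$. To reach an arm of $Q_s$ during this window, the algorithm must first reach all earlier arms of $Q_s$ during this window.

**Claim 3.3.** *Each stage $s\ge1$ is exposed with probability at most $1/A$.*

*Proof.* Condition on $\omega$, on $J$, and on the choices made in stages before $s$. These determine $I_{s-1}$ and the run up to the start of window $j_s$, while $x_s$ is still uniform. The stored arms and the next arm meet at most $M+1$ of the $G=A(M+1)$ candidates for $Q_s$. ∎

Call stage $s$ *stalled* if $y_s=A$, or if the algorithm does not reach the first arm of stair $y_s+1$ of $Q_s$ during window $j_s$.

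**Claim 3.4.** *For each $s$, the probability that stage $s$ is unexposed, hit and stalled is at most $1/A$.*

*Proof.* Condition on everything except $y_s$. This determines $Q_s$ and whether the stage is exposed, and we may assume that it is not. Later stages are absent throughout window $j_s$.

Suppose the stage is stalled when $y_s=z$, and let $z'>z$. The environments for $y_s=z$ and $y_s=z'$ agree before window $j_s$. During that window they differ only on stairs above $z$. By $(*)$, the run with $y_s=z$ stores no arm of those stairs during the window. The two runs therefore coincide to the end of the window, and the run with $y_s=z'$ does not hit stage $s$.

It follows that at most one of the $A$ values of $y_s$ makes the stage both hit and stalled. ∎

Call a run *regular* if every stage is hit, no stage is exposed, and no stage is stalled. The next claim is the source of the binomial coefficient.

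**Claim 3.5.** *For every fixed $(\omega,x,y)$, at most $\binom{B-1}{c}$ sets $J$ give a regular run.*

*Proof.* Fixing $(x,y)$ fixes all the blocks. Suppose $J$ gives a regular run. By $(*)$, the first arm of $Q_s$ is reached during window $j_s$. Let $b_s(J)$ be the number of the pass in which this first happens within that window.

*The pass numbers increase.* Let $s<c$. Since stage $s$ is not stalled, by the end of window $j_s$ the algorithm has moved beyond $I_s$ in pass $b_s(J)$. The block $Q_{s+1}$ lies inside $I_s$, and window $j_{s+1}$ comes later. Hence $b_{s+1}(J)>b_s(J)$. As $b_0(J)\ge1$, we obtain
$$2\le b_1(J)<\dots<b_c(J)\le B.$$
There are $\binom{B-1}{c}$ such sequences.

*The pass numbers determine $J$.* Let $J\ne J'$ both give regular runs. Let $s\ge1$ be the first index at which they differ, and assume $j_s<j'_s$. The two environments agree before window $j_s$, and during that window they differ only on $Q_s$.

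By $(*)$ for the run of $J$, the two runs coincide up to and including the first moment in window $j_s$ at which this run reaches $Q_s$. So the run of $J'$ also reaches the first arm of $Q_s$ in pass $b_s(J)$, and does so before window $j'_s$ begins. A pass reaches each arm only once, so $b_s(J')>b_s(J)$.

Thus $J\mapsto(b_1(J),\dots,b_c(J))$ is injective on the sets that give regular runs. ∎

The set $J$ is uniform over $\binom{L-1}{c}$ possibilities and independent of $(\omega,x,y)$. By Claim 3.5, the run is regular with probability at most $P(B,L,c)$. By Claims 3.3 and 3.4, it hits every stage without being regular with probability at most $c/A+(c+1)/A$. This proves Lemma 3.2. ∎

## 4 A Multi-Pass Algorithm with Optimal Success Probability

**Theorem 2.** *Let $1\le c<B\le L$ be integers. Put $D=K^{1/(c+1)}$ and $m=\lfloor(M-1)/2\rfloor$, and suppose that $m\ge D$. There is a $B$-pass algorithm with memory $M$ that, on every instance, satisfies*
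$$R_T=O\big((BK\log T)^{1-\alpha_L}\,T^{\alpha_L}\big)$$
*with probability at least*
$$P(B,L,c)\,\big(1-Be^{-m/D}-1/T\big).$$
*It also satisfies $R_T=O\big((BK\log T)^{1/4}T^{3/4}\big)$ with probability at least $1-1/T$. The hidden constants are absolute.*

For fixed $B$, the factor multiplying $P(B,L,c)$ tends to $1$ as soon as $M\gg K^{1/(c+1)}$ and $T\to\infty$. The second guarantee limits the loss when the passes are badly placed.

### 4.1 Algorithm

Let $X=BK\ln T$. We may assume $T\ge\max\{4,X\}$, since otherwise both bounds follow from $R_T\le T$. Define
$$r=(T/X)^{\alpha_L},\qquad \epsilon_j=r^{-(1-2^{-j})},\qquad w(n)=\sqrt{\frac{2\ln T}{n}},\qquad N_j=\left\lceil\frac{2\ln T}{\epsilon_j^2}\right\rceil.$$
Then $1=\epsilon_0\ge\epsilon_1\ge\dots\ge\epsilon_L$, and
$$w(N_j)\le\epsilon_j,\qquad \frac{\epsilon_{j-1}}{\epsilon_j^2}=r,\qquad\frac1{\epsilon_j}\le r,\qquad T\epsilon_L=Xr. \tag{1}$$

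The algorithm alternates between two procedures. Scan makes a pass. Like the algorithm of [AKP22], it uses a lower estimate $\ell$ of $\mu^*$ to reject poor arms early, but it also keeps a random sample of the good arms. Refine runs successive elimination [EMM06] on this sample to improve $\ell$ without touching the stream. Each call uses fresh empirical means.

> **Algorithm 1: Elimination with Randomly Placed Passes**
>
> **Scan$(j,\ell)$.** Empty the memory and make one pass. For each arriving arm:
> 1. Play it up to $N_j$ times. Reject it as soon as its empirical mean $\hat\mu$ after $n$ plays satisfies $\hat\mu+w(n)<\ell$.
> 2. If it is not rejected, assign it to bucket $\lfloor\hat\mu/(3\epsilon_j)\rfloor$ and give it an independent uniform priority.
> 3. Let $h$ be the highest bucket assigned so far. In each of the buckets $h$ and $h-1$, keep the (at most) $m$ arms of smallest priority. Discard all other arms.
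>
> **Refine$(j)$.** Play the stored arms in $N_j$ rounds, once per round. After round $n$, discard every arm whose empirical mean is more than $2w(n)$ below the largest. Return the final empirical leader and $\ell=\hat\mu-2\epsilon_j$, where $\hat\mu$ is the leader's empirical mean.
>
> **Main procedure.**
> 1. Draw a *schedule* $1=v_1<v_2<\dots<v_B\le L$ uniformly at random. Put $v_{B+1}=L+1$ and $\ell=-1$.
> 2. For $b=1,\dots,B$, run Scan$(v_b,\ell)$, and then update $\ell$ by running Refine$(v_{b+1}-1)$.
> 3. Play the last leader in all remaining trials.

At most $2m+1\le M$ arms are stored. The schedule can be generated one element at a time in $O(1)$ words. The algorithm stops when the horizon is reached. Stopping can only reduce regret, so we analyze the run in which all calls are completed.

### 4.2 Analysis

Fix the schedule. Draw in advance a sequence of rewards for each arm and each of the $2B$ calls, and a priority for each arm and each pass. Let $\mathcal E$ be the event that, in every such sequence and for every $n\le N_L$, the average of the first $n$ rewards is within $w(n)$ of the arm's mean.

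Since $\epsilon_L^2=(X/T)^{2-2\alpha_L}\ge X/T$, we have $N_L\le3T/(BK)$. The event $\mathcal E$ therefore imposes at most $6T$ conditions. By Hoeffding's inequality each fails with probability at most $2T^{-4}$, so $\Pr[\mathcal E]\ge1-1/T$. From now on we fix reward sequences satisfying $\mathcal E$.

**Lemma 4.1.** *Let $a$ be the best stored arm at the start of Refine$(j)$. The call returns $\ell\in[\mu_a-3\epsilon_j,\ \mu_a-\epsilon_j]$ and a leader with mean at least $\mu_a-2\epsilon_j$. If $\Delta_a\le64\epsilon_j$, the call incurs regret $O(Kr\log T)$.*

*Proof.* Under $\mathcal E$, arm $a$ is never discarded. The largest final empirical mean is therefore within $\epsilon_j$ of $\mu_a$, which gives the claims about $\ell$ and the leader.

An arm with mean $\mu_a-d$ is discarded once $4w(n)<d$. So it is played $O(\log T/\max\{\epsilon_j,d\}^2)$ times. If $\Delta_a\le64\epsilon_j$, its gap is at most $d+64\epsilon_j$. Its contribution to the regret is then $O(\log T/\epsilon_j)=O(r\log T)$, by (1). ∎

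In particular, every call Scan$(j,\ell)$ has $\ell\le\mu^*-\epsilon_j$. For the first call this holds because $\ell=-1$. For later calls it follows from Lemma 4.1 and $\epsilon_{j-1}\ge\epsilon_j$.

The *candidates* of a call to Scan are all arms assigned to bucket $h$ or $h-1$, for the final value of $h$, whether or not they were kept.

**Lemma 4.2.** *The candidate set $C$ of Scan$(j,\ell)$ satisfies*
$$\{i:\Delta_i\le\epsilon_j\}\subseteq C\subseteq\{i:\Delta_i<8\epsilon_j\}.$$
*If $|C|\le m$, all of $C$ is stored at the end of the pass. In general, for any fixed $F\subseteq C$, the probability over this pass's priorities that no arm of $F$ is stored is at most $e^{-m|F|/|C|}$. If $\ell\ge\mu^*-67\epsilon_{j-1}$, the call incurs regret $O(Kr\log T)$.*

*Proof.* An arm with gap at most $\epsilon_j$ has mean at least $\ell$, so it is not rejected. Hence the largest empirical mean $Y$ among unrejected arms is within $\epsilon_j$ of $\mu^*$. An arm with gap at most $\epsilon_j$ has empirical mean at least $\mu^*-2\epsilon_j\ge Y-3\epsilon_j$, so it is a candidate. Conversely, a candidate has empirical mean above $Y-6\epsilon_j$, and so its true mean is above $\mu^*-8\epsilon_j$.

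The value $h$ never decreases, so a candidate is discarded only because of its priority. Each of the final two buckets therefore retains a uniformly random $m$-subset of its arms, or all of them if it has fewer. Neither the buckets nor these subsets depend on the order of arrival. A bucket containing $f$ arms of $F$ retains none of them with probability at most $e^{-mf/|C|}$. Multiplying over the two buckets gives the stated bound.

Finally, suppose $\ell\ge\mu^*-67\epsilon_{j-1}$. An arm with gap at most $134\epsilon_{j-1}$ costs at most $134\epsilon_{j-1}N_j=O(r\log T)$, by (1). Any other arm $i$ is rejected once $2w(n)<\Delta_i/2$, so it costs $O(\log T/\Delta_i)=O(r\log T)$. ∎

We next identify the levels at which a sample cannot replace a pass. Put $n_s=D^{c+1-s}$, so that $n_0=K$ and $n_c=D$. For $s\in[c]$, let $g_s$ be the gap of the $\lceil n_s\rceil$-th best arm, and define the *critical level*
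$$k_s=\min\big(\{j\in[L]:8\epsilon_j\le g_s\}\cup\{L+1\}\big).$$
These levels depend only on the instance. By Lemma 4.2, all candidates of a scan at level $j\ge k_s$ have gap below $g_s$. Hence
$$j\ge k_s\quad\Longrightarrow\quad |C|<n_s. \tag{2}$$

Say that the schedule *covers* the instance if every $k_s$ belongs to $\{v_1,\dots,v_{B+1}\}$.

**Lemma 4.3.** *Suppose the schedule covers the instance. For each $b\in[B]$, with probability at least $1-e^{-m/D}$, some arm stored at the end of pass $b$ has gap at most $64\epsilon_{v_{b+1}-1}$.*

*Proof.* Write $j=v_b$ and $j'=v_{b+1}$. Condition on the priorities of earlier passes, which fixes $C$. If $j\ge k_c$, then $|C|<D\le m$ by (2), so the best arm is stored.

Otherwise, let $s$ be the first index with $k_s>j$. Then $|C|\le n_{s-1}$, trivially for $s=1$ and by (2) for $s>1$. Since the schedule covers the instance, $j'\le k_s$. The definition of $k_s$ now gives
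$$g_s<8\epsilon_{k_s-1}\le8\epsilon_{j'-1}.$$

**Case 1: $g_s>\epsilon_j$.** At least one candidate is stored, and its gap is below $8\epsilon_j<8g_s<64\epsilon_{j'-1}$.

**Case 2: $g_s\le\epsilon_j$.** The best $\lceil n_s\rceil$ arms are all candidates, and each has gap at most $g_s<8\epsilon_{j'-1}$. By Lemma 4.2, the probability that none is stored is at most $e^{-mn_s/n_{s-1}}=e^{-m/D}$. ∎

*Proof of Theorem 2.* The levels $1$ and $L+1$ always belong to $\{v_1,\dots,v_{B+1}\}$. The other critical levels lie in some fixed $c$-subset of $\{2,\dots,L\}$. So the schedule covers the instance with probability at least
$$\binom{L-1-c}{B-1-c}\Big/\binom{L-1}{B-1}=P(B,L,c).$$

Given a covering schedule, $\mathcal E$ and the conclusion of Lemma 4.3 for all $b$ hold together with probability at least $1-1/T-Be^{-m/D}$. In that case, Lemma 4.1 shows that every call to Refine costs $O(Kr\log T)$. It also shows that each subsequent call Scan$(j,\ell)$ has $\ell\ge\mu^*-67\epsilon_{j-1}$. This inequality holds for the first scan too, since $\epsilon_0=1$. By Lemma 4.2, every scan costs $O(Kr\log T)$.

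The last leader has gap at most $66\epsilon_L$. By (1),
$$R_T=O(BKr\log T+T\epsilon_L)=O(Xr)=O(X^{1-\alpha_L}T^{\alpha_L}).$$

For the second guarantee, take any schedule and assume only $\mathcal E$. The first scan costs $O(Kr\log T)$. Every arm stored at the end of any scan has gap below $8\epsilon_1$, so every later scan has $\ell\ge\mu^*-11\epsilon_1$. After the first pass, an arm with gap above $22\epsilon_1$ is therefore played only during scans, where it costs $O(\log T/\epsilon_1)$ per pass. All other arms together cost at most $22T\epsilon_1$. Since $1/2\le\alpha_L\le2/3$, the total is $O(Xr+T\epsilon_1)=O(X^{1/4}T^{3/4})$. ∎

### 4.3 Combining the Bounds

**Corollary 4.4 (success probability).** *Fix integers $L>B\ge1$ and $c\ge1$, and an exponent $\beta\in(\alpha_L,\alpha_{L-1})$. If $T\to\infty$ with $K=T^{o(1)}$ and $M^c\ll K\ll M^{c+1}$, then*
$$S(T^\beta)\longrightarrow P(B,L,c).$$
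*The limit is $0$ whenever $K=T^{o(1)}$ and $K\gg M^B$, including for constant $M$.*

*Proof.* Apply Theorem 1 with $\min\{c,B\}$ in place of $c$ and with the largest admissible $A$. Then $A\to\infty$ and $A\le K=T^{o(1)}$, so the regret threshold in that theorem eventually exceeds $T^\beta$. This gives $\limsup S(T^\beta)\le P(B,L,c)$. The same argument with $c=B$ gives the last statement. For $c<B$, Theorem 2 gives regret $T^{\alpha_L+o(1)}\le T^\beta$ with probability $P(B,L,c)-o(1)$. ∎

**Corollary 4.5 (number of passes).** *Fix $p\in(0,1)$, $\kappa>0$, an integer $c\ge1$, and $\gamma\in(\frac1{c+1},\frac1c)$. Let $K=\lfloor(\log T)^\kappa\rfloor$ and $M=\lfloor K^\gamma\rfloor$. The least $B$ for which $S(\sqrt{KT}\log T)\ge p$ is*
$$(p^{1/c}+o(1))\log\log T.$$

*Proof.* Let $B=\lfloor\theta\log\log T\rfloor$ for a fixed $\theta\in(0,1)$. For any $L=(1+o(1))\log\log T$, we have $P(B,L,c)\to\theta^c$.

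With $L=\lceil\log\log T\rceil$ we have $T^{\alpha_L}\le2\sqrt T$, and $m/D=(\log T)^{\Omega(1)}$. Theorem 2 gives regret $O(\sqrt{BKT\log T})=o(\sqrt{KT}\log T)$ with probability $\theta^c-o(1)$.

For the converse, take $L=\lfloor\log\log T-2\log\log\log T\rfloor$ and $A=\lfloor\log\log T\rfloor$ in Theorem 1. Then $T^{\alpha_{L-1}}\ge\sqrt T\,2^{(\log\log T)^2/2}$, so the threshold in that theorem exceeds $\sqrt{KT}\log T$.

Hence $S(\sqrt{KT}\log T)\to\theta^c$. The claim follows because $S$ is monotone in $B$. ∎

**Corollary 4.6 (advice).** *In the setting of Corollary 4.4, let an oracle that knows the instance send one of $Z$ messages before the first pass, where $Z$ is a constant. The goal is regret at most $T^\beta$ with probability $1-o(1)$. Write $P=P(B,L,c)$.*

1. *If $c\ge B$, no value of $Z$ suffices.*
2. *If $c<B$, then $Z\ge1/P$ is necessary and $Z=\lceil(c\ln L)/P\rceil$ is sufficient.*
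3. *If $c=1<B$, the least sufficient value is $\lceil(L-1)/(B-1)\rceil$.*

*Proof.* Guessing the message gives an algorithm without advice that succeeds with probability $1/Z-o(1)$. Corollary 4.4 then gives $1/Z\le P$, which proves all the necessity claims.

By the proof of Theorem 2, it suffices for the oracle to name a covering schedule from a fixed list. Draw $\lceil(c\ln L)/P\rceil$ independent schedules. The expected number of $c$-subsets of $\{2,\dots,L\}$ contained in none of them is at most $\binom{L-1}{c}L^{-c}<1$, so a suitable list exists. For $c=1$, use instead a cover of $\{2,\dots,L\}$ by $\lceil(L-1)/(B-1)\rceil$ sets of size $B-1$. ∎

## 5 Discussion and Conclusion

We determined how far the lower bound of [AKP22] can be strengthened from a statement about the mean to a statement about individual runs. It holds for almost every run when $M\ll K^{1/B}$. Beyond that point, memory improves the achievable exponent with probability given by a ratio of binomial coefficients, although the exponent of the optimal expected regret stays the same.

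Three questions remain. First, we do not determine the success probability at the thresholds $K=\Theta(M^c)$. Second, as in [AKP22], our lower bound on the regret does not grow with $K$, and the answer may change when $K$ is a large power of $T$. Third, our algorithm gains its success probability at the price of larger regret when it fails. What is the best success probability subject to a prescribed bound on the expected regret?

## A Information-Theoretic Preliminaries

**Fact A.1.** *Run an algorithm in two environments with independent Bernoulli rewards, whose means lie in $[1/2,3/4]$ and may depend on the trial. Suppose that in trial $t$ the two means of every arm differ by at most $d_t$. Then the probabilities of any event determined by the run differ by at most $\sqrt{\frac83\sum_t d_t^2}$.*

*Proof.* For $p,q\in[1/2,3/4]$, the Kullback–Leibler divergence in nats satisfies
$$\mathrm{KL}\big(\mathrm{Ber}(p)\,\|\,\mathrm{Ber}(q)\big)\le\frac{(p-q)^2}{q(1-q)}\le\frac{16}{3}(p-q)^2,$$
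where the first step uses $\ln z\le z-1$. Given its coins and the past rewards, the algorithm acts identically in the two environments. By the chain rule, the divergence between the two runs is at most $\frac{16}{3}\sum_t d_t^2$. Pinsker's inequality [CT06] bounds their total variation distance by $\sqrt{\mathrm{KL}/2}$. ∎
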